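# The Distance to Instability of Rescaled Glorot Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrence is stable over long sequences when its weight matrix has spectral radius below one. Bar et al. achieve this with prescribed probability by dividing a Glorot matrix by a Gumbel quantile of its spectral radius. We ask how small a change of the weights can undo this guarantee. At width $n$, the smallest destabilizing change has operator norm asymptotic in law to $\frac12 n^{-3/4}(\log n)^{-1/4}(a-G)_+$, where $a$ is the chosen quantile and $G$ is the Gumbel limit of the spectral radius. This holds for real and complex weights, and it determines the worst-case growth of the hidden state. The proof recovers the outer pseudospectrum from eigenvalue statistics alone, and it extends to complex non-Gaussian weights.

## 1 Introduction

Linear recurrent layers are simple and effective models of long sequences [13]. Because one matrix acts at every step, their behavior depends sharply on its initialization. Bar, Seleznova, Alexander, Kutyniok and Giryes [2] pointed out that a Glorot matrix [10] typically has spectral radius slightly above one. They shrink it just enough to make it stable with a chosen probability.

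This guarantee concerns a single matrix, whereas weights are updated, rounded, and sometimes modulated by the input. It is therefore natural to ask: **how far is the rescaled Glorot matrix from the nearest unstable matrix?** The question also separates two models that [2] compares, the dense matrix and the diagonal matrix with the same eigenvalues.

First-order perturbation theory suggests dividing the spectral margin by the condition number of the top eigenvalue. But a nearest unstable matrix need not come from moving that eigenvalue. The unit circle contains roughly $\sqrt n$ nearly independent regions, and the resolvent might be large in one that contains no eigenvalue. Excluding this requires estimates that lose no logarithmic factor.

The paper contributes the following.

- **Shape of the pseudospectrum:** Near the spectral radius, the pseudospectrum of a real or complex Glorot matrix consists of equal discs around the outermost eigenvalues, and of nothing else (Section 4).
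- **Exact distance to instability:** We find its limit law for real and complex perturbations in three norms. We deduce the worst-case growth of hidden states under time-varying weights, and a rule for choosing the rescaling (Section 5).
- **Eigenvalues determine robustness:** The same description holds for any ensemble whose outermost eigenvalues have the complex Gaussian statistics before and after a little Gaussian noise is added. No hypothesis on eigenvectors is needed (Section 6).

## 2 Related Work

**Signal propagation in linear recurrences.** Following [2], Seleznova [17] computed finite-width signal energies exactly, and Seleznova and Dörnemann [18] studied their fluctuations. These results concern unperturbed weights. Distances to instability, and their relation to resolvents and input gains, are classical in control theory and numerical analysis [11, 19].

**Extreme eigenvalues.** The Gumbel law is due to Rider [15] for complex Gaussian matrices and to Rider and Sinclair [16] for real ones. Cipolloni, Erdős and Xu [7] proved Gumbel and Poisson limits for general complex entries. The closest work is by Ma and Meng [12]. They show that the spectral radius of a complex Gaussian matrix under Ornstein–Uhlenbeck dynamics converges to a Brown–Resnick process. Their noise is independent of the initial matrix, while we control all perturbations simultaneously.

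**Singular values and condition numbers.** Lower tails of $\sigma_{\min}(z-W)$ on the edge scale $n^{-3/4}$ are known for a given $z$ [5, 6]. Local laws give uniform control at distance $n^{-1/2+\gamma}$ from the unit circle, for fixed $\gamma>0$ [1], which is beyond the margin used in [2]. We know of no earlier limit law for the minimum over $z$ at this margin.

The law of an eigenvalue condition number is known exactly for complex Gaussian matrices [4, 9], and sharp estimates at the extreme edge appear in [12]. We therefore claim no novelty for Theorem 4.1(b) in that case. For non-real eigenvalues of real matrices the mean was computed in [21]. Osman [14] proved universality in the bulk and at the ordinary edge.

## 3 Problem Setup

### 3.1 Rescaled Glorot Initialization

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. A *Glorot matrix* $W\in\mathbb F^{n\times n}$ has independent centered Gaussian entries of variance $1/n$, circular in the complex case. Put $\rho_n=\log\big(n/(2\pi\log^2 n)\big)$ and

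$$
\delta=\sqrt{\frac{\rho_n}{n}},\qquad \varepsilon=\frac1{\sqrt{4n\rho_n}},\qquad \eta=\varepsilon\sqrt\delta=\frac{1}{2n^{3/4}\rho_n^{1/4}}.
$$

Thus $n\delta\varepsilon=1/2$ and $4\eta^2=2\varepsilon/n$. The *height* of $z\in\mathbb C$ is

$$
\operatorname{ht}(z)=\frac{|z|-1-\delta/2}{\varepsilon},
$$

and $M(A)$ denotes the largest height of an eigenvalue of $A$.

**Theorem 3.1 (Spectral radius [15, 16]).** *$M(W)$ converges in law to a variable $G$ with distribution function $F_G(x)=\exp(-e^{-x})$ in the complex case and $F_G(x)=\exp(-e^{-x}/2)$ in the real case. In the real case, the largest modulus of a real eigenvalue is $1+O_{\mathbb P}(n^{-1/2})$.*

For fixed $a\in\mathbb R$, the initialization of [2] is

$$
W^{\rm res}=W/(1+\delta/2+a\varepsilon).
$$

It has spectral radius below one exactly when $M(W)<a$.

### 3.2 Distance to Instability

Write $\|\cdot\|$ for the operator norm. For a norm $N$ and a field $\mathbb K\supseteq\mathbb F$, define

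$$
d_N^{\mathbb K}(A)=\min\{N(\Delta):\ \Delta\in\mathbb K^{n\times n},\ |\lambda_{\max}(A+\Delta)|\ge1\}.
$$

We omit $N$ when it is the operator norm. A point $z$ is an eigenvalue of $A+\Delta$ for some complex $\Delta$ with $\|\Delta\|\le r$ exactly when $\sigma_{\min}(z-A)\le r$. These points form the *pseudospectrum*, and $\Delta$ can always be taken of rank at most one.

For a simple eigenvalue $\lambda$ of $A$ with spectral projection $P_\lambda$, put

$$
c_\lambda=\sqrt\delta\,\|P_\lambda\|,\qquad S_\lambda(z)=(z-A)^{-1}-\frac{P_\lambda}{z-\lambda}.
$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 4 The Pseudospectrum at the Spectral Edge

**Theorem 4.1 (Outer pseudospectrum).** *Let $W$ be a real or complex Glorot matrix, and fix $L\ge1$ and $\gamma>0$. The following hold w.h.p.*

*(a) Every eigenvalue $\lambda$ of height at least $-L$ is simple. On the disc $|z-\lambda|\le L\varepsilon$, the function $S_\lambda$ is holomorphic and $\eta\|S_\lambda(z)\|<\gamma$.*

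*(b) Every such eigenvalue satisfies $|c_\lambda-1|<\gamma$.*

*(c) Every $z$ with $\operatorname{ht}(z)\ge-L$ and $\sigma_{\min}(z-W)\le L\eta$ satisfies*

$$
\big|\sigma_{\min}(z-W)-\sqrt\delta\,\operatorname{dist}(z,\operatorname{spec}W)\big|<\gamma\eta .
$$

For a normal matrix, $\sigma_{\min}$ equals the distance to the spectrum. Part (c) says that the edge of a Glorot matrix obeys the same rule, up to one deterministic factor.

**Idea of the proof.** The outermost eigenvalues of $W$ plus complex Gaussian noise are well separated. A rank-one perturbation of size $O(\eta)$ can be hidden in this noise, even when it depends on $W$. Subharmonicity then shows that no such perturbation of $W$ creates two nearby outer eigenvalues. Hence each matrix element of the resolvent is asymptotically injective on the scale $\varepsilon$, unless it vanishes. Its limit must be a Möbius map, that is, a single pole. Appendix A gives the details.

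## 5 Robustness of the Rescaled Initialization

### 5.1 The Limit Law

**Theorem 5.1 (Distance to instability).** *For real or complex Glorot initialization,*

$$
\eta^{-1}d_N^{\mathbb K}(W^{\rm res})-C_N^{\mathbb K}\,\big(a-M(W)\big)_+\longrightarrow0
$$

*in probability, with the following constants $C_N^{\mathbb K}$.*

| Perturbations | Operator norm | Frobenius norm | $n\max_{j,k}\lvert\Delta_{jk}\rvert$ |
|---|---|---|---|
| Real (of real $W$) | $1$ | $\sqrt2$ | $2$ |
| Complex | $1$ | $1$ | $4/\pi$ |

*In particular,*

$$
2n^{3/4}\rho_n^{1/4}\,d^{\mathbb F}(W^{\rm res})\xrightarrow{\ d\ }(a-G)_+ .
$$

**Choice of the rescaling.** All matrices within operator distance $K\eta$ of $W^{\rm res}$ are stable with limiting probability $F_G(a-K)$. To keep confidence $p$ against such changes, the quantile $a_p=F_G^{-1}(p)$ of [2] should be replaced by $a_p+K$. No smaller constant suffices.

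**Sign updates.** For real weights, a suitable sign pattern with step size of order $n^{-7/4}\rho_n^{-1/4}$ destroys stability. No update with entries of smaller order does.

**Dense versus diagonal.** The diagonal matrix with the eigenvalues of $W^{\rm res}$ is normal, so its distance to instability is $(1+o(1))\,\varepsilon(a-M(W))_+$. The two models are stable on the same event. On that event, the diagonal one tolerates perturbations that are asymptotically $(n/\rho_n)^{1/4}$ times larger in operator norm.

### 5.2 Hidden States under Changing Weights

Consider the recurrence

$$
\mathbf h_t=(W^{\rm res}+\Delta_t)\mathbf h_{t-1}+\mathbf x_t,\qquad \mathbf h_0=0 .
$$

Let $\Gamma_K\in(0,\infty]$ be the supremum of $(\sum_t\|\mathbf h_t\|^2/\sum_t\|\mathbf x_t\|^2)^{1/2}$ over all lengths, all inputs, and all $\Delta_t\in\mathbb F^{n\times n}$ with $\|\Delta_t\|\le K\eta$. This includes perturbations that depend on the inputs or states.

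**Corollary 5.2 (Worst-case gain).** *For each $K\ge0$,*

$$
(\eta\Gamma_K)^{-1}-\big(a-K-M(W)\big)_+\longrightarrow0\quad\text{in probability.}
$$

*The same limit holds if $\Delta_t$ must be constant in time.*

Thus varying the perturbation over time does no additional harm at this order. Even with unperturbed stable weights, some inputs are amplified by a factor of order $n^{3/4}(\log n)^{1/4}$.

## 6 Beyond Gaussian Weights

Let $X=X^{(n)}$ be any sequence of random $n\times n$ matrices. Put $X_s=X+B_s$, where $B$ is independent of $X$ and has independent complex Brownian entries with $\mathbb E|(B_s)_{jk}|^2=4\eta^2s$. Consider the following condition.

> **(P)** For every fixed $s\ge0$, the heights and arguments of the eigenvalues of $X_s$ converge to a Poisson process of intensity $e^{s-x}\,dx\,d\theta/2\pi$, and $\mathbb E\,M(X_s)_+^4$ is bounded in $n$.

**Theorem 6.1 (Eigenvalue statistics determine robustness).** *Under (P), Theorem 4.1 holds for $X$. So do Theorem 5.1, for complex perturbations in the operator and Frobenius norms, and Corollary 5.2 with $\mathbb F=\mathbb C$.*

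**Independent entries.** Suppose that $\sqrt n X$ has i.i.d. entries $\chi$ with $\mathbb E\chi=\mathbb E\chi^2=0$, $\mathbb E|\chi|^2=1$, and $\mathbb E|\chi|^k\le C_k$ for all $k$. Theorem 2.5 and Remark 2.4 of [7] give the Poisson limit with intensity $e^{-x}dx\,d\theta/2\pi$, and convergence of all moments of $M(X)$. Applied to $X_s/\sqrt{1+2\varepsilon s}$, they give (P).

This last matrix has an entry law that varies with $n$, with uniformly bounded moments. The constants in [7] depend only on the $C_k$, and we use the result in that uniform form. None of our theorems depends on this application.

## 7 Conclusion

The rescaling of [2] leaves a spectral margin of order $(n\log n)^{-1/2}$. In weight space the margin is smaller, of order $n^{-3/4}(\log n)^{-1/4}$. The same Gumbel variable governs both, so robustness is obtained by adding a constant to the chosen quantile.

**Limitations and Future Work.** The results are asymptotic, and we report no experiments. The proofs need $\rho_n$ to be large, while $\rho_{500}\approx0.72$, so the constants may be inaccurate at common widths. We treat worst-case updates and do not claim that gradients point in the worst direction. Real non-Gaussian weights, including the uniform version of Glorot initialization, are not covered.

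## A Proofs

Constants $C$ may depend on fixed parameters, but not on $n$. Throughout, $Z$ has independent circular complex Gaussian entries of variance $4\eta^2$.

### A.1 From Eigenvalues to the Resolvent

A matrix has an *$L$-pair* if two of its eigenvalues, counted with multiplicity, have height at least $-L$ and lie within $L\varepsilon$ of each other.

**Proposition A.1.** *Let $A$ be a random matrix and $s\ge1$ a random number, with $(A,s)$ independent of $Z$. Suppose that $Y=A+\sqrt s\,Z$ satisfies:*

*(H1) $\mathbb E\,M(Y)_+^2$ is bounded in $n$;*

*(H2) for each $L$, w.h.p. $Y$ has no $L$-pair.*

*Then $A$ satisfies Theorem 4.1(a). Moreover, for each $L$ the following variable is tight, with $\sup\emptyset=0$:*

$$
\sup\{\varepsilon^{-1}\operatorname{dist}(z,\operatorname{spec}A):\ \operatorname{ht}(z)\ge-L,\ \sigma_{\min}(z-A)\le L\eta\}.\tag{1}
$$

*Proof.* We use two standard facts.

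First, $\log|\lambda_{\max}(F(\cdot))|$ is plurisubharmonic for every holomorphic matrix-valued $F$ [20]. In particular, $M$ is plurisubharmonic. Since $e^{i\theta}Z$ has the law of $Z$, every plurisubharmonic $U$ of at most linear growth satisfies $U(A)\le\mathbb E_Z U(A+\sqrt s Z)$.

Second, let $\Delta$ be a measurable function of $A$ with $\|\Delta\|_F\le K\eta$. Given $(A,s)$, the law of $Y+\Delta$ has a density $\mathcal L$ with respect to that of $Y$, and the Gaussian shift formula gives

$$
\mathbb E[\mathcal L^2\mid A,s]\le e^{K^2/(2s)},\qquad \mathbb E[\mathcal L\log\mathcal L\mid A,s]\le \frac{K^2}{4s}.\tag{2}
$$

By Cauchy–Schwarz, $Y+\Delta$ satisfies (H2), and $\mathbb E M(Y+\Delta)_+\le C$. The choices below can be made measurably, since they are made from compact sections of closed sets.

**Step 1: perturbations cannot move the edge far.** Let $M_K(A)$ be the maximum of $M(A+\Delta)$ over complex $\Delta$ with $\|\Delta\|\le K\eta$. Choose a maximizer of rank at most one, so that $\|\Delta\|_F\le K\eta$. The two facts give

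$$
M_K(A)\le\mathbb E[\mathcal L\,M(Y)\mid A,s].\tag{3}
$$

Hence $\mathbb E M_K(A)_+$ is bounded for each $K$.

**Step 2: perturbations cannot create pairs.** Fix $K$ and $L\ge1$. Let $\mathcal B$ be the event that $A+\Delta$ has an $L$-pair $z_1,z_2$ for some $\Delta$ of rank at most one with $\|\Delta\|\le K\eta$. We show that $\mathbb P(\mathcal B)\to0$.

On $\mathcal B$, choose such $\Delta,z_1,z_2$, and define the entire function

$$
f(z)=\frac{e^w-1}{w},\qquad w=\frac{\bar z_1}{|z_1|}\cdot\frac{z-z_1}{L\varepsilon}.
$$

Then $f(z_1)=1$ and $|f(z_2)|\ge3-e>1/4$. Since $\operatorname{Re}w\le1+\operatorname{ht}(z)_+$, we also have

$$
|f(z)|\le e^{1+\operatorname{ht}(z)_+}\min\Big(1,\frac{2L\varepsilon}{|z-z_1|}\Big).\tag{4}
$$

For a matrix $D$ with eigenvalues $\lambda_j$, put

$$
U(D)=\max_{j\ne k}\log|f(\lambda_j)f(\lambda_k)|=\log|\lambda_{\max}(\wedge^2f(D))|.
$$

This is plurisubharmonic, and $U(A+\Delta)\ge-\log4$. Therefore

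$$
-\mathbb P(\mathcal B)\log4\le\mathbb E[\mathbf 1_{\mathcal B}\,U(Y+\Delta)].
$$

By (4), the positive part of the integrand has bounded expectation. For each fixed $L'$, w.h.p. at most one eigenvalue of $Y+\Delta$ lies within $L'\varepsilon$ of $z_1$. So (4) also gives $U(Y+\Delta)\to-\infty$ in probability on $\mathcal B$.

The right side is thus at most $C-b(\mathbb P(\mathcal B)-o(1))$ for every $b>0$, with $C$ independent of $b$. This forces $\mathbb P(\mathcal B)\to0$.

**Step 3: the resolvent has a Möbius limit.** By Steps 1 and 2, we can choose numbers $b_K$ and a sequence $K_n\to\infty$ so that the following hold for large $n$, with probability as close to one as we like:

- $M_K(A)\le b_K$ for all integers $K\ge1$;
- no perturbation of $A$ of rank at most one and norm at most $K_n\eta$ has a $K_n$-pair.

It suffices to treat an arbitrary deterministic sequence of matrices with these properties.

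Take any points $z_n$ of height at least $-L$ and any unit vectors $u_n,v_n$. With $\omega_n=z_n/|z_n|$, set

$$
g_n(\zeta)=\eta\,v_n^*(z_n+\varepsilon\omega_n\zeta-A)^{-1}u_n .
$$

If $g_n(\zeta)=w\ne0$, then $z_n+\varepsilon\omega_n\zeta$ is an eigenvalue of $A+(\eta/w)u_nv_n^*$. This includes $w=\infty$. Hence, on $|\zeta|\le K_n/3$, each value with $|w|\ge1/K_n$ is taken at no more than one point. Also, $|g_n(\zeta)|\le1/K$ whenever $\operatorname{Re}\zeta>b_K+L$.

Pass to a subsequence along which the preimages of $1,2,\infty$ converge or leave every compact set. By Montel's theorem, a further subsequence converges locally uniformly outside a set $\Sigma$ of at most three points. The limit $g$ tends to zero as $\operatorname{Re}\zeta\to\infty$, so it is not identically infinite.

If $g$ is not constant, Hurwitz's theorem shows that it takes each nonzero value at most once. Being an open map, it is then injective. It therefore has no essential singularity on $\Sigma\cup\{\infty\}$ and is a Möbius map. In all cases

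$$
g(\zeta)=\frac{c}{\zeta-\zeta_0}\quad\text{for some }c\in\mathbb C .
$$

If $c\ne0$, integration around small circles shows that $g_n$ has a pole tending to $\zeta_0$.

Now let $z_n$ be an eigenvalue. It is simple, and it is the only one in $|\zeta|\le K_n/3$. So $g=c/\zeta$, and the residue $c_n$ of $g_n$ at zero tends to $c$. The holomorphic functions $g_n-c_n/\zeta$ tend to zero on large circles avoiding $\Sigma$, and hence on compact sets. They are the matrix elements of $\eta S_{z_n}$. Since $z_n,u_n,v_n$ were arbitrary, this proves (a).

Finally, suppose that (1) is unbounded. Along a subsequence we can then choose $z_n,u_n,v_n$ so that $|g_n(0)|\ge1/L$ and $g_n$ is holomorphic on discs exhausting $\mathbb C$. This forces $c=0$. The maximum principle gives $g_n(0)\to0$, a contradiction. ∎

### A.2 Gaussian Matrices with Complex Noise

Proposition A.1 needs complex noise even when $W$ is real, so we must treat an ensemble between the real and complex ones.

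**Lemma A.2.** *For a real or complex Glorot matrix $W$ independent of $Z$, the matrix $W+Z$ satisfies (H1) and (H2).*

*Proof.* Let $X$ have i.i.d. centered Gaussian entries with $\mathbb E|X_{jk}|^2=1/n$ and $\mathbb EX_{jk}^2=\tau/n$. Then $W+Z$ has the law of $\sqrt{1+2\varepsilon}\,X$, with $\tau=0$ in the complex case and $\tau=1/(1+2\varepsilon)$ in the real case. The scalar factor does not affect (H1) or (H2). For use in A.3, we also treat the non-real eigenvalues when $\tau=1$.

The Gaussian tail bound for $\|X\|$ lets us discard $|z|>4$. So assume $|z|\le4$ and $\operatorname{ht}(z)\ge-L$. Write $y=\operatorname{Im}z$ and $u=|z|^2-1\ge(1-o(1))\delta$.

**Second moments.** Let $X'$ be an $m\times m$ matrix, $m\le n$, with independent centered entries of variance at most $1/n$. As in [3], the coefficients of $\det(1-X'/z)$ in $1/z$ are orthogonal. The $k$-th has second moment at most $m!/((m-k)!\,n^k)$, with equality when all variances are $1/n$. In that case

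$$
\alpha_m:=\mathbb E|\det(1-X'/z)|^2=\sum_{k=0}^m\frac{m!\,|z|^{-2k}}{(m-k)!\,n^k},\qquad \alpha_m\le\frac Cu,\qquad \alpha_m-\alpha_{m-1}\le\frac C{nu^2}.\tag{5}
$$

At bounded height, $\alpha_{n-2}\sim\alpha_{n-1}\sim1/\delta$, because $1/\delta=o(\sqrt n)$. At bounded height and for $|w-z|\le C\varepsilon$, we also have

$$
\mathbb E|\det(1-X'/w)-\det(1-X'/z)|^2\le\sum_k|w^{-k}-z^{-k}|^2\le C\varepsilon^2\delta^{-3}.\tag{6}
$$

**Conditioning on an eigenpair.** We use the Kac–Rice form of the partial Schur decomposition; compare [8, 9]. Let $v$ be uniform on the complex unit sphere, $\varphi_v$ the density of $Xv$, and $X_v$ the compression of $X$ to $v^\perp$. For nonnegative $F$, the coarea formula on $\mathbb C\times\mathbb{CP}^{n-1}$ gives

$$
\mathbb E\sum_{(\lambda,[v])}F(\lambda,[v],X)=\frac{\pi^{n-1}}{(n-1)!}\int\mathbb E_v\Big[\varphi_v(zv)\,\mathbb E\big(F\,|\det(z-X_v)|^2\,\big|\,Xv=zv\big)\Big]d^2z,\tag{7}
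$$

where the sum is over eigenpairs. The normalized law inside this integral is the *Palm law* at $z$.

Put

$$
\xi=|v^\top v|,\qquad q=\frac{\xi^2}{1-\tau^2\xi^2},\qquad\kappa=(1-\tau^2)q,\qquad\nu=1-\tau^2+\tau^2\kappa\le1 .
$$

The variable $\xi^2$ has the $\mathrm{Beta}(1,\frac{n-1}2)$ law. After a phase change and a real rotation, $v=\cos\vartheta\,e_1+i\sin\vartheta\,e_2$ with $\vartheta\in[0,\pi/4]$ and $\cos2\vartheta=\xi$. Let $v'=\sin\vartheta\,e_1-i\cos\vartheta\,e_2$.

Corresponding coordinates $w,w'$ of $Xv,Xv'$ satisfy

$$
\mathbb Ew^2=\tau\xi/n,\qquad \mathbb Eww'=\tau\sqrt{1-\xi^2}/n,\qquad \mathbb E\bar ww'=0 .
$$

The Gaussian density and regression formulas therefore give

$$
\varphi_v(zv)=(n/\pi)^n(1+\tau^2q)^{n/2}\,e^{-n|z|^2+n\tau(1-\tau)|z|^2q-2n\tau y^2q},
$$

$$
\mathbb E[Xv'\mid Xv=zv]=\frac{\tau\sqrt{1-\xi^2}}{1-\tau^2\xi^2}\,(\bar z\bar v-\tau\xi zv),\tag{8}
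$$

with independent residual coordinates of variance $\nu/n$.

In the basis $v',e_3,\dots,e_n$, the conditioned matrix $X_v$ thus has independent entries. Their variance is $\nu/n$ in the first column and $1/n$ elsewhere. They are centered, except that the first entry has mean $\mu=\tau(1-\kappa)\bar z$. Put $\psi(w)=\det(1-X_v/w)$. Expanding along the first column gives

$$
\mathbb E|\psi(z)|^2=|1-\mu/z|^2\alpha_{n-2}+\nu(\alpha_{n-1}-\alpha_{n-2}).\tag{9}
$$

**The intensity.** Change variables from $\xi^2$ to $q$ in (7), and use Stirling's formula. With $I(u)=u-\log(1+u)$, the eigenvalue intensity at $z$ is at most $C\sqrt n\,u^{-1}e^{-nI(u)}J$, where

$$
J=nu\int_0^{1/(1-\tau^2)}\frac{(1-\kappa)^{(n-3)/2}}{\sqrt{1+\tau^2q}}\,e^{n\tau(1-\tau)|z|^2q-2n\tau y^2q}\;\mathbb E|\psi(z)|^2\,dq .
$$

For $\tau\in\{0,1\}$, (5) and (9) give $J\le C$. For $\tau=1/(1+2\varepsilon)$ we have $\kappa\asymp\varepsilon q$ and $1/(nu)\le C\varepsilon$, so

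$$
J\le Cn\int_0^{1/(1-\tau^2)}\underbrace{(1-\kappa)^{(n-3)/2}e^{n(1+u)\kappa/2}}_{\Phi(\kappa)}\,(y^2+\varepsilon^2+\kappa^2)\,\frac{e^{-ny^2q}}{\sqrt{1+q}}\,dq .
$$

Here $\Phi(\kappa)\le Ce^{nI(u)/2}$, and also $\Phi(\kappa)\le Ce^{nu\kappa/2-n\kappa^2/4}$. Take a large constant $C_0$ and split into three regions.

1. If $u>C_0\delta$, the first bound on $\Phi$ makes the intensity $O(n^{-10})$.

2. If $u\le C_0\delta$ and $|y|\ge n^{-1/3}$, then $nu\kappa\le Cq\le ny^2q$ and $(\varepsilon^2+\kappa^2)e^{-n\kappa^2/4}\le y^2$. Hence $J\le C$.

3. If $u\le C_0\delta$ and $|y|<n^{-1/3}$, the $y^2$ term contributes at most $Ce^{nu^2/4}$ to $J$. For the other terms, use $n(\varepsilon^2+\kappa^2)\Phi(\kappa)\le C\rho_ne^{nu^2/4}$ and integrate first in $y$. This gives
$$
\int_{|y|<n^{-1/3}}J\,dy\le C\big(n^{-1/3}+n^{-1/2}\log^2n\big)e^{nu^2/4}.
$$
Since $e^{-nu^2/4}\le n^{-1/4+o(1)}$, this region contains at most $n^{-1/12+o(1)}$ eigenvalues on average. Their heights are $O(\rho_n)$.

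For $u\le C_0\delta$, at height $x$ we have $nI(u)\ge\rho_n/2+x-o(1)$. Also $\varepsilon\sqrt n\,\delta^{-1}e^{-\rho_n/2}\le C$. Wherever $J\le C$ in this range, the intensity of heights and arguments is therefore at most

$$
Ce^{-x}\,dx\,d\theta .\tag{10}
$$

These bounds prove (H1).

**Pairs.** By the intensity bounds, it suffices to consider an eigenvalue $z$ of bounded height with $|y|\ge\gamma$, for fixed $\gamma>0$. The other eigenvalues near $z$ are zeros of $\psi$.

If one lies within $L\varepsilon$ of $z$, Cauchy's formula bounds $|\psi(z)|^2$ by a constant times the average of $|\psi(w)-\psi(z)|^2$ over $|w-z|=2L\varepsilon$. Now $\psi(w)$ is a determinant of the kind in (6), minus $\mu/w$ times another. So this average has expectation $O(\varepsilon^2\delta^{-3})$.

On the other hand, $|z-\mu|\ge|y|$, so (9) is at least $\gamma^2/(2\delta)$. The Palm probability of a nearby eigenvalue is thus $O(\varepsilon^2/\delta^2)=O(\rho_n^{-2})$. This proves (H2). ∎

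### A.3 Outer Pseudospectrum (Theorem 4.1)

Part (a) follows from Proposition A.1 and Lemma A.2. Part (c) follows from the tightness of (1), together with (a) and (b) for larger $L$ and smaller $\gamma$. It remains to prove (b).

By (10) and Theorem 3.1, it is enough to show $c_z\to1$ under the Palm law, uniformly for bounded heights and $|y|\ge\gamma$. Under this law, in an orthonormal basis of $\mathbb F^n$,

$$
W=\begin{pmatrix}W_0&V\\0&W'\end{pmatrix}.
$$

The block $W'$ has size $m=n-1$ in the complex case and $m=n-2$ in the real case. Its Gaussian law is tilted by $|\det(z-W')|^2$. The block $V$ is independent and Gaussian, with entry variance $1/n$.

Put $R=(z-W')^{-1}$, and let $l_0$ be the left eigenvector of $W_0$ for $z$, normalized by $l_0v=1$. Then

$$
\|P_z\|^2=\|l_0\|^2+\|l_0VR\|^2 .\tag{11}
$$

In the complex case $l_0=1$. In the real case, (8) shows that in the basis $v,v'$,

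$$
W_0=\begin{pmatrix}z&-2iy\sqrt q\\0&\bar z\end{pmatrix},\qquad l_0=(1,-\sqrt q).
$$

Here $q$ has density proportional to $(1+q)^{-1/2}e^{-2ny^2q}$. Hence, in probability,

$$
\|l_0\|\to1,\qquad v^\top v\to0 .\tag{12}
$$

**One column of $R$.** We claim that $\delta\|Re_1\|^2\to1$ in Palm probability.

Under the untilted law, Householder reflections fixing $e_1$ reduce $W'$ to an upper Hessenberg matrix $H$ with independent entries. Those on and above the diagonal keep their Gaussian law. The entry $h_j=H_{j+1,j}$ is distributed as the norm of $m-j$ such Gaussians.

Let $H^{(j)}$ be the trailing $j\times j$ block, and $D_j=\det(1-H^{(j)}/z)$. Linearity in the top row shows that $(D_j)$ is a martingale. Since $H^{(j)}$ is itself the Hessenberg form of a Gaussian matrix, $\mathbb E|D_j|^2=\alpha_j$. Cramer's rule gives

$$
r_k:=\big[(z-H)^{-1}\big]_{k1}=z^{-k}\,\pi_k\,\frac{D_{m-k}}{D_m},\qquad\pi_k=h_1\cdots h_{k-1}.
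$$

The factor $\pi_k$ is independent of $D_{m-k}$. We have $\mathbb E\pi_k^2\le1$ and $\mathbb Eh_j\ge\sqrt{(m-j-1)/n}\ge1-(j+3)/n$. Hence $\mathbb E(\pi_k-1)^2\le Ck^2/n$.

The tilt $|D_m|^2/\alpha_m$ cancels the denominator of $r_k$. By (5) and the martingale property,

$$
\begin{aligned}
\mathbb E_{\rm Palm}\sum_{k=1}^m|r_k-z^{-k}|^2
&=\sum_{k=1}^m|z|^{-2k}\,\frac{\mathbb E|\pi_kD_{m-k}-D_m|^2}{\alpha_m}\\
&\le C\sum_{k\ge1}|z|^{-2k}\Big(\frac{k^2}n+\frac k{n\delta}\Big)\le\frac C{\rho_n\delta}.
\end{aligned}
$$

Since $\sum_{k=1}^m|z|^{-2k}\sim1/\delta$, the claim follows.

**Conclusion.** The tilted law is invariant under transposition and under orthogonal or unitary conjugation. So $\delta\|V_jR\|^2\to1$ for each row $V_j$ of $V$. By (11), this settles the complex case.

In the real case we must also remove the cross term. Put $Q=\delta RR^*/n$. Applying the last limit to $(V_1\pm V_2)/\sqrt2$ gives $nV_1(\operatorname{Re}Q)V_2^\top\to0$. Given $Q$, this Gaussian bilinear form has $L^2$ norm $\|\operatorname{Re}Q\|_F$ and comparable $L^4$ norm. The Paley–Zygmund inequality yields $\|\operatorname{Re}Q\|_F\to0$.

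Since $Q$ is positive semidefinite,

$$
\|\operatorname{Re}Q\|_F^2-\|\operatorname{Im}Q\|_F^2=\operatorname{Tr}Q\bar Q\ge0 .
$$

Hence $\|Q\|_F\to0$, and so $\delta V_1RR^*V_2^\top\to0$. Now (11) and (12) give $c_z\to1$. ∎

### A.4 Distance and Gain (Theorem 5.1 and Corollary 5.2)

*Proof of Theorem 5.1.* Fix $K$ and let $\|\Delta\|\le K\eta$. By Theorem 4.1(c), every eigenvalue of $W+\Delta$ of height at least $-L$ lies within $(K+1)\varepsilon$ of an eigenvalue $\lambda$ of $W$. Near such a $\lambda$, the rank-one determinant identity gives

$$
\det(z-W-\Delta)=\frac{\det(z-W)}{z-\lambda}\,\det(1-S_\lambda\Delta)\,\Big(z-\lambda-\operatorname{Tr}\big[(1-S_\lambda\Delta)^{-1}P_\lambda\Delta\big]\Big).
$$

By (a), $\|S_\lambda\Delta\|=o_{\mathbb P}(1)$, and the first two factors do not vanish on the disc. By (b) and Rouché's theorem, the disc contains exactly one eigenvalue of $W+\Delta$, namely

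$$
\lambda+\operatorname{Tr}(P_\lambda\Delta)+o_{\mathbb P}(\varepsilon),
$$

uniformly in $\Delta$. Write $\bar\lambda P_\lambda/|\lambda|=\|P_\lambda\|\,vw^\top$ with unit vectors $v,w$. The new height is

$$
\operatorname{ht}(\lambda)+\eta^{-1}\operatorname{Re}(w^\top\Delta v)+o_{\mathbb P}(1).
$$

We now maximize $\operatorname{Re}(w^\top\Delta v)$ over $N(\Delta)\le1$. All three norms dominate the operator norm.

- For complex $\Delta$, the maximum is $1$ in the operator and Frobenius norms.

- For real $W$, (12) and its transpose give $v^\top v\to0$ and $w^\top w\to0$. So the two nonzero singular values of $\operatorname{Re}(vw^\top)$ tend to $1/2$. Over real $\Delta$, the maximum tends to $1$ in the operator norm and to $1/\sqrt2$ in the Frobenius norm.

- For the entrywise norm, conjugate $W$ by an independent Haar matrix, which preserves its law. The empirical laws of the coordinates of $\sqrt n\,v$ and $\sqrt n\,w$ then converge, with first moments, to the standard complex Gaussian. In the real case this uses (12). For independent such Gaussians $g,g'$, the maximum tends to $\mathbb E|gg'|=\pi/4$ over complex $\Delta$, and to $\mathbb E|\operatorname{Re}(gg')|=1/2$ over real $\Delta$.

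By (10), the number of eigenvalues involved is tight, so these limits hold for all of them together. For each $K$, therefore,

$$
\max_{N(\Delta)\le K\eta}M(W+\Delta)=M(W)+K/C_N^{\mathbb K}+o_{\mathbb P}(1).
$$

By monotonicity, this is uniform for bounded $K$. Finally, $W^{\rm res}+\Delta$ is unstable exactly when $M\big(W+(1+\delta/2+a\varepsilon)\Delta\big)\ge a$. Solving for $K$ proves the theorem. ∎

*Proof of Corollary 5.2.* By Plancherel's theorem and the maximum principle, a constant stable matrix $A$ has gain $\max_{|z|=1}\|(z-A)^{-1}\|=1/d^{\mathbb C}(A)$. An unstable matrix has infinite gain. For a real matrix, real and complex inputs give the same gain.

Take $A=W^{\rm res}$. Treating $\Delta_t\mathbf h_{t-1}$ as additional input gives $d^{\mathbb C}(A)\|\mathbf h\|\le\|\mathbf x\|+K\eta\|\mathbf h\|$ on every finite horizon. Conversely, a constant perturbation can move $A$ by $\min(K\eta,d^{\mathbb F}(A))$ toward a nearest unstable matrix. Hence

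$$
\big(d^{\mathbb C}(A)-K\eta\big)_+\le\Gamma_K^{-1}\le\big(d^{\mathbb F}(A)-K\eta\big)_+ .
$$

Theorem 5.1 gives the same limit for both sides. ∎

### A.5 General Ensembles (Theorem 6.1)

Under (P), each $X_s$ satisfies (H1). It also satisfies (H2), because the limiting points have distinct arguments. Moreover, $M(X_s)-s$ converges to the standard Gumbel law. Proposition A.1 with $Y=X_1$ gives (a) and the tightness of (1). Once (b) is proved, (c) and the remaining conclusions follow as in A.3 and A.4.

**Step 1: an upper bound at all times.** Let $\mathcal G$ be the open set of matrices that satisfy (a) and have $c_\lambda<1+\gamma$ whenever $\operatorname{ht}(\lambda)\ge-L$. Let $T_0$ be the exit time of $X_s$ from $\mathcal G$. We show that $T_0>1$ w.h.p.

Put $A=X_{T_0\wedge1}$, fix $K\ge2$, and take $Y=X_t$ with $t=1+K/2$. By the strong Markov property, Proposition A.1 applies with $s=t-T_0\wedge1\ge K/2$. So $A$ satisfies (a) w.h.p., for every choice of its parameters.

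Let $V=M(Y)-t$ and $0<\theta<1$. By (2), (3) and the entropy inequality, for every $b$,

$$
M_K(A)\le t+\frac1\theta\Big(\frac K2+\log\mathbb E\big[e^{\theta(V\wedge b)}\mid A,s\big]\Big)+\mathbb E\big[\mathcal L\,(V-b)_+\mid A,s\big].
$$

Let $n\to\infty$ and then $b\to\infty$. The last term vanishes in mean, by (2) and the fourth-moment bound. Using $\log x\le x$ and the Gumbel limit, we obtain

$$
\limsup_n\ \mathbb E\big(M_K(A)-1-K/\theta\big)_+\le C_\theta ,
$$

with $C_\theta$ independent of $K$.

If some eigenvalue of $A$ has height at least $-L$ and $c_\lambda\ge1+\gamma$, then (a) gives $M_K(A)\ge(1+\gamma)K-L-1$, outside an event of vanishing probability. Choose $1/\theta=1+\gamma/2$, apply Markov's inequality, and let $K\to\infty$. This shows that $A\in\mathcal G$ w.h.p., as claimed.

From now on, define $\mathcal G$ and $T_0$ with parameters $L_n\to\infty$ and $\gamma_n\to0$, chosen slowly enough that $T_0>1$ w.h.p.

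**Step 2: equality at almost all times.** A simple eigenvalue is holomorphic in the entries, with differential $\operatorname{Tr}(P_\lambda\,dX)$. It is therefore a conformal local martingale with $d\langle\lambda,\bar\lambda\rangle=4\varepsilon^2c_\lambda^2\,ds$. Its height has quadratic variation $2c_\lambda^2\,ds$ and a nonnegative drift of size $O(\varepsilon c_\lambda^2)$.

Fix $L$, and let $N_s$ count the eigenvalues of $X_s$ of height at least $-L-1$. We first check that $\sup_{s\le1}N_s$ is tight. At the first time $N_s\ge m$, follow $m$ of these eigenvalues until $T_0\wedge1$. By Doob's inequality, each loses ten units of height with probability at most $1/4$. With conditional probability at least $1/2$, at least half of them do not. Thus

$$
\mathbb P\Big(\sup_{s\le1}N_s\ge m\Big)\le2\,\mathbb P\big(X_1\text{ has at least }m/2\text{ heights}\ge-L-11\big)+o(1),
$$

and (P) gives tightness.

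By (P), we may choose $m_n\to\infty$ so slowly that $N_s\wedge m_n$ is bounded in $L^2$ at $s=0$, at $s=1$, and under $ds\otimes\mathbb P$ on $[0,1]$. Stop at $T_0$ or when $N_s$ reaches $m_n$. The event $\Omega_n$ of not stopping by time one has probability tending to one.

Let $\phi$ be smooth with compact support in $[-L-1,\infty)$, and apply Itô's formula to $\sum_\lambda\phi(\operatorname{ht}\lambda)$. The stopped martingale is bounded in $L^2$, so its expectation on $\Omega_n$ tends to zero. The other terms are uniformly integrable on $\Omega_n$. Consequently,

$$
\mathbb E\Big[\mathbf 1_{\Omega_n}\int_0^1\sum_\lambda c_\lambda^2\,\phi''(\operatorname{ht}\lambda)\,ds\Big]\longrightarrow(e-1)\int\phi(x)e^{-x}dx .
$$

By (P) and integration by parts, the same limit holds with $c_\lambda^2$ replaced by $1$.

Choose $\phi''=1$ on $[-L,L]$. Subtracting the two limits and using $-3\gamma_n\le1-c_\lambda^2\le1$ gives

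$$
\limsup_n\ \mathbb E\Big[\mathbf 1_{\Omega_n}\int_0^1\sum_{|\operatorname{ht}\lambda|\le L}|1-c_\lambda^2|\,ds\Big]\le e\int(\phi'')_-\,e^{-x}dx .
$$

Take $\phi$ convex up to a large $b$, linear on $[L+1,b]$, and cut off on $[b,b+1]$. The right side is then $O(be^{-b})$. Hence, for every $L$,

$$
\int_0^1\sum_{|\operatorname{ht}\lambda|\le L}|1-c_\lambda^2|\,ds\longrightarrow0\quad\text{in probability.}\tag{13}
$$

**Step 3: continuity at time zero.** Among the eigenvalues of $X$ with height in $[-L,L]$, if there are any, choose $\lambda_0$ maximizing $|c_\lambda-1|$. Follow it as $\lambda_s$. Let $T_1$ be the earlier of $T_0\wedge1$ and the first time $|\lambda_s-\lambda_0|=\varepsilon/2$. Doob's inequality gives $\mathbb P(T_1\le s)\le Cs+o(1)$ for $s<1$.

Set $z=\lambda_0+\varepsilon$ and $Q_s=\eta(z-X_s)^{-1}$. Before $T_1$, property (a) gives

$$
\|Q_s\|=\frac{\varepsilon\,c_{\lambda_s}}{|z-\lambda_s|}+O(\gamma_n)\le3 .\tag{14}
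$$

We have $dQ=\eta^{-1}Q\,dB\,Q$. So $F_s=\|Q_s\|_F^2$ has drift $4F_s^2$ and quadratic variation rate $8\|QQ^*Q\|_F^2\le CF_s$. For a large constant $b$, it follows that $1/F_s$ has drift at most $-3$ while $F_s\ge b$.

Let $T_2$ be the first time $F_s\ge b^2$. If $T_2<T_1$, run the process from $T_2$ until $T_1$ or until $F_s=b$. By optional stopping for $1/F_s$, this run ends at $F_s=b$ with probability at most $1/b$. It also lasts longer than $1/b$ with probability at most $1/b$. Hence

$$
\mathbb P(T_1\wedge T_2\le s)\le C(s+1/b)+o(1).
$$

Doob's inequality also gives

$$
\mathbb E\sup_{s'\le s\wedge T_1\wedge T_2}\|Q_{s'}-Q_0\|_F^2\le16\,b^4s .
$$

Choose $b$ large and then $s$ small. By (14) and the bound on the motion of $\lambda_s$, the quantity $\sup_{s'\le s}|c_{\lambda_{s'}}-c_{\lambda_0}|$ is then arbitrarily small, with limiting probability arbitrarily close to one. Combined with (13) for $L+1$, this gives $c_{\lambda_0}\to1$ in probability. Since $M(X)$ is tight and $L$ is arbitrary, (b) follows. ∎
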